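\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\St}{S_{\rm test}}
\newcommand{\Qa}{\widehat{\mathcal Q}(\alpha)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Sharp Factor of Two for Optimal Transport-based\\ Conformal Prediction without Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal transport-based conformal prediction (OT-CP) fits a Monge--Kantorovich rank map on one part of the calibration set and a threshold on the other. We study how much coverage is lost if the split is dropped and the empirical quantile region of level $\alpha$ is used directly. With $n$ exchangeable scores and $m$ reference vectors, miscoverage is at most $\Lambda(1-\alpha)$, where $\Lambda=m\lceil (n+1)/m\rceil/(n+1)$, for every optimal dual potential. For the usual choice $m=n$, this guarantees coverage $2\alpha-1$. Our main results are matching examples. They apply to interior potentials, a class that contains the Sinkhorn limit. For $m=n$, dimension at least two and any fixed references with no three collinear, every law that gives each reference mass at most $2/(n+1)$ is the law of the test rank for some exchangeable scores. We also give two i.i.d.\ examples for the random references of OT-CP, both Gaussian mixtures that depend on $n$. In a large fixed dimension, with $m=n$ and $\alpha\ge1/2$, mixtures adapted to the references bring coverage arbitrarily close to $2\alpha-1$. In the plane, with $m$ and $n$ large and comparable, mixtures chosen without seeing the references attain the factor $\Lambda$ as $\alpha\to1$.
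\end{abstract}

\section{Introduction}

Conformal prediction turns non-conformity scores into prediction sets whose coverage is guaranteed under exchangeability (Vovk et al., 2005). Scalar scores need only be sorted. For vector scores, the OT-CP method of Thurin, Nadjahi and Boyer (2025) replaces sorting by an optimal matching of the scores to equally many reference vectors. A dual potential extends the matching to new points, and a new score is judged by the norm of the reference it receives. This reference is its \emph{Monge--Kantorovich (MK) rank} (Chernozhukov et al., 2017; Hallin et al., 2021).

The scalar theory rests on the fact that inserting one point barely changes a sorted list. Thurin et al.\ point out that no such stability was available for matchings. They therefore split the calibration set, and prove validity for a threshold computed on its second part. The natural improvement is to use all the data for the matching and accept the innermost fraction $\alpha$ of the references. On the line this loses $O(1/n)$ coverage. In higher dimension, the consistency of MK ranks justifies it asymptotically for a fixed regular distribution.

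Klein et al.\ (2025) and Ndiaye (2025) note that the usual finite-sample guarantee is lost. Ndiaye restores exact validity by adding the candidate score to the matching. To our knowledge, it was not known whether the ordinary empirical quantile region has any nontrivial distribution-free guarantee, or whether its worst-case loss vanishes as $n$ grows.

\paragraph{Contributions.}
We show that the miscoverage of this region can nearly double, however large $n$ is, and cannot more than double. The upper bound (Theorem~\ref{thm:upper}) holds for every optimal potential and extends to any number $m$ of references. The examples concern \emph{interior} potentials (Definition~\ref{def:int}). These include the Sinkhorn limit, the barycenter of the dual solutions, and the optimal potential whenever it is unique.

For $m=n$, $d\ge2$ and fixed references with no three collinear, we identify all possible laws of a single-valued test rank under exchangeability (Theorem~\ref{thm:laws}). The only constraint is that no reference has probability above $2/(n+1)$. This gives the exact worst-case coverage at every $n$ and $\alpha$. It is $801/1001$ for $n=1000$ and $\alpha=0.9$.

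Section~\ref{sec:iid} shows that independence does not remove the loss, using the references of OT-CP and Gaussian mixtures that depend on $n$. Mixtures adapted to the references approach $2\alpha-1$ at each level $\alpha\ge1/2$, in a dimension that does not grow with $n$. In the plane, mixtures that ignore the realized references attain the upper bound to first order in $1-\alpha$, for all large comparable $m$ and $n$. As a consequence, the conditional coverage of the adaptive method OT-CP+, run with interior potentials at levels near one, does not converge uniformly over distributions.

\section{Methodology}

\subsection{Setting}

The calibration scores $S_1,\dots,S_n$ and the test score $\St$ are exchangeable vectors in $\R^d$. Every such law arises in multi-output regression with the score $s(x,y)=y-\hat f(x)$, so we work with scores only.

The references $U_1,\dots,U_m\in\R^d$ are distinct and indexed by nondecreasing norm. They are fixed unless stated otherwise. The \emph{spherical references} of OT-CP are $U_i=(i/m)\theta_i$, with $\theta_i$ independent and uniform on the unit sphere. Throughout, $[m]=\{1,\dots,m\}$ and
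\[
q=\frac nm,\qquad c=\lfloor q\rfloor+1=\Big\lceil\frac{n+1}m\Big\rceil,\qquad \Lambda_{m,n}=\frac{mc}{n+1}.
\]

\subsection{Optimal transport toolbox}

A \emph{plan} is a matrix $\gamma\in\R_+^{m\times n}$ with row sums $q$ and column sums $1$. It is optimal if it maximizes $\sum_{i,j}\gamma_{ij}\ip{U_i}{S_j}$. For a \emph{potential} $\psi\in\R^m$, define its conjugate and its \emph{slacks} by
\[
\psi^*(s)=\max_i\{\ip{U_i}{s}-\psi_i\},\qquad
\Delta_i(s;\psi)=\psi^*(s)+\psi_i-\ip{U_i}{s}\ge0 .
\]
The optimal potentials minimize $q\sum_i\psi_i+\sum_j\psi^*(S_j)$. Normalized by $\sum_i\psi_i=0$, they form a nonempty compact polytope $\Psi$.

\begin{definition}[Ranks and the unsplit region]
For $\psi\in\Psi$, the MK rank of $s$ is the set $R_\psi(s)=\{i:\Delta_i(s;\psi)=0\}$. For $\alpha\in(0,1)$, the references in $A_\alpha=\{i:i>\lceil\alpha m\rceil\}$ are \emph{outer} and the others are \emph{inner}. The unsplit region is
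\[
\Qa=\{s: R_\psi(s)\not\subset A_\alpha\},
\]
and its coverage is $\PP(\St\in\Qa)$.
\end{definition}

For $m=n$ this is the rank map of Thurin et al.\ (2025, Definition 2.1). In that case $\Psi$ typically has dimension $n-1$, so a potential has to be selected. Write $\Delta_{ij}(\psi)=\Delta_i(S_j;\psi)$ and $\bar\Delta_{ij}=\max_{\psi\in\Psi}\Delta_{ij}(\psi)$.

\begin{definition}[Interior potentials]\label{def:int}
Let $0<\kappa\le1/m$. A potential $\psi\in\Psi$ is \emph{$\kappa$-interior} if $\Delta_{ij}(\psi)\ge\kappa\bar\Delta_{ij}$ for all $i,j$. These potentials form the set $\Psi_\kappa$. A \emph{$\kappa$-interior rule} is a measurable selection from $\Psi_\kappa$.
\end{definition}

The number $\kappa$ may be as small as one likes, for instance $e^{-n}$. The canonical selections already qualify with $\kappa=1/m$.

\begin{lemma}\label{lem:int}
The barycenter of $\Psi$ is $(1/m)$-interior. So is every limit of normalized entropic (Sinkhorn) potentials as the regularization tends to zero. If $m$ and $n$ are coprime, then $\Psi$ is a single point, which is therefore $(1/m)$-interior.
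\end{lemma}

\subsection{Coverage guarantees}

\begin{theorem}[Coverage without splitting]\label{thm:upper}
For exchangeable scores and every $A\subset[m]$,
\[
\PP\big(R_\psi(\St)\subset A\text{ for some }\psi\in\Psi\big)\le\frac{c\,|A|}{n+1}.
\]
Hence, for every selection of $\psi\in\Psi$, the coverage of $\Qa$ is at least $1-\Lambda_{m,n}(1-\alpha)$. For $m=n$ it is at least $2\alpha-1$.
\end{theorem}

The factor $\Lambda_{m,n}$ equals $1$ exactly when $m$ divides $n+1$. Its largest value over $m\le2n$ is $2n/(n+1)$, and the usual choice $m=n$ attains it. Our main result says that for this choice nothing more can be said about the law of the rank.

\begin{theorem}[All laws of the test rank]\label{thm:laws}
Let $m=n$, $d\ge2$ and $0<\kappa\le1/n$. Fix references of which no three are collinear. Let $p$ be any probability vector with $p_i\le2/(n+1)$ for all $i$. Then there are exchangeable scores with a smooth joint density such that, for every $\kappa$-interior rule,
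\[
\PP\big(R_\psi(\St)=\{i\}\big)=p_i\qquad\text{for all }i\in[n].
\]
\end{theorem}

The condition on $p$ is necessary, by Theorem~\ref{thm:upper} with $A=\{i\}$. The condition on the references holds for almost every realization of the spherical references. Taking $p(A_\alpha)=\min\{1,2|A_\alpha|/(n+1)\}$ gives the following.

\begin{corollary}[Exact worst case]
In the setting of Theorem~\ref{thm:laws}, for every $\kappa$-interior rule, the minimum coverage of $\Qa$ over exchangeable scores equals
\[
\max\Big\{0,\ \frac{2\lceil\alpha n\rceil-n+1}{n+1}\Big\}.
\]
\end{corollary}

To guarantee $90\%$ coverage in this way, one must therefore use a nominal level of about $95\%$. A small case shows the mechanism.

\begin{example}
Let $m=n=3$, and let $e$ be a direction along which $U_1$ lies strictly between $U_2$ and $U_3$. Take the scores $e,e,-e,-e$ in random order. The test score has a twin in the calibration set, and that twin is matched to $U_2$ or $U_3$. With an interior potential, the test score receives the same reference. Thus $U_1$ is the rank of a third of the calibration set and never the rank of the test score.
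\end{example}

The proof repeats this pattern recursively. It cuts the references by hyperplanes, each passing through a reference that is to receive probability zero. From dimension two on, such a hyperplane can be rotated until both sides are balanced.

\begin{remark}[One more reference]\label{rem:nd}
When $m=n+1$, an optimal plan links any $t\ge1$ scores to at least $t+1$ references. By Hall's theorem, its support contains a matching that omits any prescribed $U_i$. The best value of such a matching is thus a constant minus $\psi_i$. So $R_\psi(s)$ is the rank obtained by adding $s$ to the matching, and this case of Theorem~\ref{thm:upper} is the validity result of Ndiaye (2025).

The same matchings show that deleting one coordinate of $\psi$ leaves, up to a constant, an optimal potential for the other $n$ references. By Theorem~\ref{thm:upper} for $n+1$ references, this rule for $m=n$ has miscoverage at most $(|A_\alpha|+1)/(n+1)$. Some condition on the potential is therefore necessary in our lower bounds.
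\end{remark}

\section{Independent Scores}\label{sec:iid}

The scores of Theorem~\ref{thm:laws} are strongly dependent. With i.i.d.\ scores, the number of points on each side of a cut fluctuates, and that construction no longer works. We give two others. In both, the law depends on $n$ and $\kappa$, so there is no conflict with consistency for a fixed law. A \emph{Gaussian mixture} means a finite mixture of nondegenerate Gaussians.

\subsection{Every level, in a large fixed dimension}

\begin{theorem}\label{thm:high}
For every $\alpha\in[1/2,1)$ and $\eta\in(0,1)$ there are $d_0,n_0$ with the following property. Let $d\ge d_0$, $m=n\ge n_0$ and $0<\kappa\le1/n$. With probability at least $1-\eta$ over the spherical references, there is a Gaussian mixture $P$, depending on them, such that i.i.d.\ scores of law $P$ give
\[
\PP\big(\St\in\Qa\mid U_1,\dots,U_n\big)\le2\alpha-1+\eta
\]
for every $\kappa$-interior rule.
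\end{theorem}

Six coordinates divide the problem into small clusters, whose references are mostly known in advance. The other coordinates arrange each cluster in a chain where inner and outer references alternate, and give the gaps between scores to the outer ones.

\subsection{Any ratio of references to scores, in the plane}

In the next example the distribution is chosen before the references are drawn.

\begin{theorem}\label{thm:plane}
Let $d=2$, $\eta\in(0,1)$ and $Q\ge1$. There is $\alpha_0<1$ such that every $\alpha\in(\alpha_0,1)$ has an $n_0$ with the following property. Let $n\ge n_0$, $1/Q\le n/m\le Q$ and $0<\kappa\le1/m$. Then there is a Gaussian mixture $P$ such that i.i.d.\ scores of law $P$, independent of the spherical references, give
\[
\PP\big(\St\notin\Qa\big)\ge(1-\eta)\,\Lambda_{m,n}\,(1-\alpha)
\]
for every $\kappa$-interior rule. The probability is over both scores and references.
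\end{theorem}

The loss is therefore not only a matter of selecting a potential. For $m=n-1$ and for $m=n+1$ the optimal potential is unique, so every exact solver returns the same region. With $m=n+1$ that region is valid for all distributions. With $m=n-1$ its miscoverage can be nearly twice the nominal value.

\subsection{Conditional coverage of OT-CP+}

OT-CP+ splits the calibration set into $\mathcal D_1$ and $\mathcal D_2$, of sizes $n_1$ and $n_2$. At an input $x$, it fits a rank map to the scores of the $k$ nearest neighbors of $x$ in $\mathcal D_1$. We use $k$ spherical references, drawn independently of the data, and resolve tied ranks in favor of the smaller norm. A score is accepted if the norm of its rank is at most $\rho$, the $\lceil(n_2+1)\alpha\rceil$-th smallest such norm on $\mathcal D_2$.

Thurin et al.\ (2025, Theorem 3.2) state that conditional coverage tends to $\alpha$ for each fixed law with regular conditional densities. Gaussian mixtures meet their assumption. The convergence is not uniform, even when the conditional law takes only two values on well separated sets.

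\begin{corollary}\label{cor:plus}
Let $d=2$ and $\eta\in(0,1)$. For every $\alpha$ close enough to $1$, there are $\pi\in(0,1)$ and Gaussian mixtures $P_k$ with the following property. Let the data be i.i.d.\ with $X\sim(1-\pi)\,\mathrm{Unif}[0,1]+\pi\,\mathrm{Unif}[3,4]$. Given $X$, let the score have law $\mathcal N(0,I_2)$ on $[0,1]$ and $P_k$ on $[3,4]$. Then OT-CP+ with any $(1/k)$-interior rule satisfies
\[
\liminf\ \PP\big(\St\text{ is rejected}\mid X_{\rm test}\in[3,4]\big)\ge(2-\eta)(1-\alpha)
\]
as $k,n_2\to\infty$ and $k/n_1\to0$.
\end{corollary}

\section{Conclusion and perspectives}

The split in OT-CP cannot simply be dropped. With $m=n$, interior potentials and references in general position in dimension at least two, the worst-case coverage of the unsplit region is $\max\{0,2\alpha-1\}+O(1/n)$. The loss disappears when the number of references divides $n+1$.

We have not determined the worst case over i.i.d.\ scores when both the level and the dimension are fixed, for instance at $\alpha=0.9$ in the plane. Also, for $m=n$, simplex solvers return a vertex of $\Psi$. Theorem~\ref{thm:upper} covers them, but our examples say nothing about a particular pivoting rule.

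\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Barber, R.~F., Cand\`es, E.~J., Ramdas, A., and Tibshirani, R.~J. (2021). Predictive inference with the jackknife+. \emph{Ann. Statist.}, 49.
\item Carlier, G., Galichon, A., and Santambrogio, F. (2010). From Knothe's transport to Brenier's map and a continuation method for optimal transport. \emph{SIAM J. Math. Anal.}, 41.
\item Chernozhukov, V., Galichon, A., Hallin, M., and Henry, M. (2017). Monge--Kantorovich depth, quantiles, ranks and signs. \emph{Ann. Statist.}, 45.
\item Cominetti, R. and San Mart\'in, J. (1994). Asymptotic analysis of the exponential penalty trajectory in linear programming. \emph{Math. Program.}, 67.
\item Dempster, A.~P. (1966). New methods for reasoning towards posterior distributions based on sample data. \emph{Ann. Math. Statist.}, 37.
\item Ford, W. (2026). Quantitative uniqueness of Kantorovich potentials. arXiv:2603.29595.
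\item Fournier, N. and Guillin, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields}, 162.
\item Goldman, A.~J. and Tucker, A.~W. (1956). Theory of linear programming. In \emph{Linear Inequalities and Related Systems}. Princeton University Press.
\item Hallin, M., del Barrio, E., Cuesta-Albertos, J., and Matr\'an, C. (2021). Distribution and quantile functions, ranks and signs in dimension $d$: a measure transportation approach. \emph{Ann. Statist.}, 49.
\item Hoffman, A.~J. (1952). On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards}, 49.
\item Hsu, J., Morgenstern, J., Rogers, R., Roth, A., and Vohra, R. (2016). Do prices coordinate markets? \emph{STOC}. arXiv:1511.00925.
\item Kaneko, A. and Kano, M. (2003). Discrete geometry on red and blue points in the plane: a survey. In \emph{Discrete and Computational Geometry}. Springer.
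\item Klein, M., Bethune, L., Ndiaye, E., and Cuturi, M. (2025). Multivariate conformal prediction using optimal transport. arXiv:2502.03609.
\item Ndiaye, E. (2025). Beyond uncertainty sets: leveraging optimal transport to extend conformal predictive distributions to multivariate settings. arXiv:2511.15146.
\item Schneider, H. and Schneider, M.~H. (1991). Max-balancing weighted directed graphs and matrix scaling. \emph{Math. Oper. Res.}, 16.
\item Thurin, G., Nadjahi, K., and Boyer, C. (2025). Optimal transport-based conformal prediction. arXiv:2501.18991.
\item Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.
\item Vovk, V., Gammerman, A., and Shafer, G. (2005). \emph{Algorithmic Learning in a Random World}. Springer.
\item Zhang, C., Ren, H., Wang, Z., Bao, Y., and Zou, C. (2026). Minimum volume optimal transport for multivariate conformal prediction. arXiv:2610.14907.
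\end{list}}

\appendix
\section{Proofs}

We use three standard facts from linear programming.
\begin{itemize}
\item \emph{Complementary slackness.} For any prescribed row and column sums, a plan and a potential are both optimal if and only if $\Delta_{ij}(\psi)=0$ whenever $\gamma_{ij}>0$. We then say that $\psi$ is \emph{tight} on $\gamma$.
\item \emph{Strict complementarity} (Goldman and Tucker, 1956). Some optimal potential has positive slack at every entry where all optimal plans vanish.
\item \emph{Birkhoff's theorem.} For $m=n$, every optimal plan is an average of optimal matchings.
\end{itemize}
For $A\subset[m]$, put
\[
E_A=\big\{(S_1,\dots,S_n,s): R_\psi(s)\subset A\text{ for all }\psi\in\Psi_\kappa\big\},\qquad E_i=E_{\{i\}}.
\]
Lemma~\ref{lem:int} shows that $\Psi_\kappa\neq\emptyset$, so the sets $E_i$ are disjoint. On $E_{A_\alpha}$, every $\kappa$-interior rule fails to cover $s$. The set $\Psi$ depends only on the matrix $\mathbf C=(\ip{U_i}{S_j})$, and its definition makes sense for any real matrix.

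\begin{lemma}\label{lem:cont}
\textup{(i)} $\Psi$ is continuous in $\mathbf C$ for the Hausdorff distance.
\textup{(ii)} $E_A$ is open.
\textup{(iii)} If $P^{\otimes(n+1)}(E_A)>t$ for some law $P$, the same holds for some Gaussian mixture. This remains true if the probability is averaged over independent random references.
\end{lemma}

\begin{proof}
(i) Let $v(\mathbf C)$ be the optimal value, a Lipschitz function of $\mathbf C$. Then $\Psi$ is the projection of the nonempty polyhedron
\[
\Big\{(\psi,\phi):\ \psi_i+\phi_j\ge \mathbf C_{ij},\quad \sum_i\psi_i=0,\quad \sum_j\phi_j\le v(\mathbf C)\Big\}.
\]
Only the right-hand sides depend on $\mathbf C$. By Hoffman (1952), the distance from a point to a nonempty polyhedron is at most the largest constraint violation times a constant depending only on the constraint matrix. This gives (i).

(ii) By (i), $\bar\Delta_{ij}$ is continuous, so $\Psi_\kappa$ is locally bounded and has a closed graph. The complement of $E_A$ is described by the existence of $\psi\in\Psi_\kappa$ and $i\notin A$ with $\Delta_i(s;\psi)=0$. It is therefore closed.

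(iii) Take Gaussian mixtures converging weakly to $P$ and apply the portmanteau theorem to $E_A$. For random references, add Fatou's lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:int} (canonical potentials)}

By complementary slackness, each $\Delta_{ij}$ is a nonnegative affine function on $\Psi$. If a convex body of dimension $r\ge1$ has barycenter $g$ and contains $x$, it contains $g-(x-g)/r$ (Minkowski--Radon). Hence $\Delta_{ij}(g)\ge\bar\Delta_{ij}/(r+1)$, and $r\le m-1$. The case $r=0$ is trivial.

The entropic plan has entries $\gamma^\varepsilon_{ij}=\exp(-D^\varepsilon_{ij}/\varepsilon)$, where $D^\varepsilon_{ij}=\psi^\varepsilon_i+\phi^\varepsilon_j-\mathbf C_{ij}$. Suppose that $\psi^\varepsilon\to\psi$ along a sequence $\varepsilon\to0$, and pass to a subsequence on which $\gamma^\varepsilon\to\gamma$. The column constraints give $\phi^\varepsilon_j\to\psi^*(S_j)$, so $D^\varepsilon_{ij}\to\Delta_{ij}(\psi)$. Thus $\psi$ is tight on $\gamma$, and both are optimal.

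If $\gamma_{ij}>0$, then $\bar\Delta_{ij}=0$ and there is nothing to prove. Suppose $\gamma_{ij}=0$. The matrix $\gamma^\varepsilon-\gamma$ has zero row and column sums. It is therefore a positive combination of at most $mn$ simple alternating cycles whose signs agree with its own. One of them passes through $(i,j)$ with coefficient at least $\gamma^\varepsilon_{ij}/(mn)$. Each positive entry $e$ of this cycle has $\gamma^\varepsilon_e\ge\gamma^\varepsilon_{ij}/(mn)$, that is, $D^\varepsilon_e\le D^\varepsilon_{ij}+\varepsilon\log(mn)$. Each negative entry lies in the support of $\gamma$. Along a subsequence the cycle is constant. The alternating sum of slacks on a cycle does not depend on the potential, so every $\psi'\in\Psi$ satisfies
\[
\Delta_{ij}(\psi')\le\sum_{e\text{ positive}}\Delta_e(\psi')=\sum_{e\text{ positive}}\Delta_e(\psi)\le m\,\Delta_{ij}(\psi).
\]

Finally, a connected component of the support of a plan, with $m'$ rows and $n'$ columns, satisfies $m'n=n'm$. If $m$ and $n$ are coprime, the support is connected, and tightness determines $\psi$. \qed

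\subsection{Proof of Theorem~\ref{thm:upper} (coverage without splitting)}

Fix scores $s_1,\dots,s_{n+1}$. Let $H$ be the set of $j$ for which the sample without $s_j$ has an optimal potential $\psi^j$ with $R_{\psi^j}(s_j)\subset A$. By exchangeability, it suffices to prove $|H|\le c|A|$.

The set $H$ depends only on the $m\times(n+1)$ matrix $(\ip{U_i}{s_j})$. The inclusion $R_{\psi^j}(s_j)\subset A$ is a strict inequality between two maxima. By Lemma~\ref{lem:cont}(i), a small perturbation of the matrix can only enlarge $H$.

Let $\Pi_i$ be the transport problem on all $n+1$ unit columns in which row $i$ has sum $q+1$ and the other rows have sum $q$. For matrices outside a finite union of hyperplanes, each $\Pi_i$ has a unique solution $\gamma^{(i)}$. We may thus assume that this is the case.

Let $j\in H$ and choose $i\in R_{\psi^j}(s_j)\subset A$. Take an optimal plan for the sample without $s_j$, and add a unit mass at $(i,j)$. The result is feasible for $\Pi_i$, and $\psi^j$ is tight on it. So it equals $\gamma^{(i)}$, and $\gamma^{(i)}_{ij}=1$. Row $i$ of $\gamma^{(i)}$ has at most $\lfloor q+1\rfloor=c$ entries equal to $1$. Hence $|H|\le c|A|$. The coverage bound follows from $|A_\alpha|\le(1-\alpha)m$. \qed

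\subsection{Proof of Theorem~\ref{thm:laws} (all laws of the test rank)}

Finite mixtures preserve exchangeability and smoothness. So we may assume that $w=(n+1)p$ is a vertex of $\{w\in[0,2]^n:\sum_iw_i=n+1\}$. Then all weights $w_i$ are $0$ or $2$, except for at most one, which is $1$.

Call $V\subset[n]$ \emph{balanced} if $\sum_{i\in V}(w_i-1)=1$. The set $[n]$ is balanced. A \emph{block} is a balanced set with no zero weight. It consists of one index of weight $2$ and at most one of weight $1$.

\paragraph{Step 1: recursive construction.}
We claim that every balanced $V$ contains disjoint blocks $V_1,\dots,V_r$, covering its indices of positive weight, for which there are points $z_1,\dots,z_r$ with the following property.
\begin{quote}
Take $|V_t|+1$ copies of each $z_t$, which makes $|V|+1$ points. If one copy of $z_t$ is deleted, every optimal matching of the remaining points with $V$ matches the other copies of $z_t$ with $V_t$.
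\end{quote}
We use induction on $|V|$. The claim is trivial if $V$ is a block. Otherwise choose $o\in V$ with $w_o=0$. For a unit vector $e$ not orthogonal to any $U_i-U_o$, $i\neq o$, let
\[
V^\pm=\{i\in V:\pm\ip e{U_i-U_o}>0\},\qquad f(e)=\sum_{i\in V^+}(w_i-1).
\]
Then $f(e)+f(-e)=2$. As no three references are collinear, the hyperplanes $(U_i-U_o)^\perp$ are distinct. Since $d\ge2$, a generic half great circle from $e$ to $-e$ crosses them one at a time. At each crossing the integer $f$ changes by at most $1$. Hence $f(e)=1$ for some $e$, and for this $e$ both $V^+$ and $V^-$ are balanced.

Apply the induction hypothesis to $V^\pm$ and translate the two configurations by $\pm Le$. Delete a point on the positive side, which leaves $|V^+|$ points there. If a matching gives that side the set $W$ of references, its value is
\[
2L\sum_{i\in W}\ip e{U_i}-L\sum_{i\in V}\ip e{U_i}+O(1)\qquad(L\to\infty).
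\]
Among sets of size $|V^+|$, the first sum is uniquely maximized by $W=V^+$. For large $L$, every optimal matching therefore pairs the positive side with $V^+$, and does so optimally. Translating all points of a problem does not change its optimal matchings, so the property is inherited. The negative side is symmetric, and the claim follows.

\paragraph{Step 2: ranks of the deleted points.}
Apply the claim to $V=[n]$ and use one copy of $z_t$ as the test score. Another copy is a calibration score $S_j$. Strict complementarity gives $\bar\Delta_{ij}>0$ for $i\notin V_t$. Thus $\Delta_i(z_t;\psi)>0$ for all such $i$ and all $\psi\in\Psi_\kappa$, and the configuration lies in $E_{V_t}$. If $V_t=\{i\}$, this gives two choices of the test score that lie in $E_i$.

There may be one block $\{i,l\}$ with $w_i=2$ and $w_l=1$. Move one of its three copies of $z$ to $z'=z+\varepsilon(U_l-U_i)$. For small $\varepsilon>0$, all the memberships in the open sets $E_{V_t}$ persist, and no new matching becomes optimal.
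\begin{itemize}
\item If $z'$ is the test score, the two copies of $z$ are matched with $i$ and $l$. So $\Delta_i(z';\psi)-\Delta_l(z';\psi)=\varepsilon\|U_l-U_i\|^2>0$, and the configuration lies in $E_l$.
\item If a copy of $z$ is the test score, every optimal matching pairs $z'$ with $l$ and the other copy of $z$ with $i$. By strict complementarity, the configuration lies in $E_i$.
\end{itemize}

We now have $n+1$ points such that, for each $i$, exactly $w_i$ choices of the test score lie in $E_i$. Since the $E_i$ are open, this survives the addition of independent noise with a smooth density of small enough support. Listing the noisy points in uniformly random order proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:high} (large fixed dimension)}

Fix a small $\beta>0$. We choose $M$, then $K\ge2$, then $d_0\ge7$ large, and take $n\ge\max\{M,1/\beta\}$. The letter $C$ denotes absolute constants.

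Write $U_i=(d^{-1/2}w_i\vartheta_i,V_i)\in\R^6\times\R^{d-6}$, with $w_i>0$ and $\|\vartheta_i\|=1$. The $\vartheta_i$ are i.i.d.\ uniform on $\mathbb S^5$ and independent of the $w_i$, and $\EE w_i\le\sqrt6$. The law of $nw_i/i$ depends only on $d$. It has no atom at $0$, and converges as $d\to\infty$ to the law of the norm of a standard Gaussian in $\R^6$. Hence there is a function $\omega$, tending to $0$ at $0$ and independent of $n$ and $d$, such that
\[
\sum_i\PP(w_i<t)\le n\,\omega(t).
\]

\paragraph{Step 1: the distribution.}
Let $h=(M/n)^{1/5}\le1$ and let $\mathcal Z$ be a maximal $h$-separated subset of $\mathbb S^5$. Let $g(\vartheta)$ be the point of $\mathcal Z$ nearest to $\vartheta$, and let $p_z$ be the uniform measure of $\{g=z\}$. Then
\[
\|\vartheta-g(\vartheta)\|\le h,\qquad M/C\le np_z\le CM,\qquad|\mathcal Z|\le Cn/M.
\]
Put $G_z=\{i:g(\vartheta_i)=z\}$ and $H_z=\{i:\|\vartheta_i-z\|\le Kh\}\supset G_z$. List $H_z$ as $i_1,i_2,\dots$, starting with a longest sequence of members of $G_z$ of the form inner, outer, inner, \dots, outer, inner. The outer references in this sequence are called \emph{flanked}.

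If $|H_z|\le d-6$, the vectors $V_i$, $i\in H_z$, are almost surely linearly independent. We then choose a continuous curve $v_z:[0,1]\to\R^{d-6}$ with
\[
\ip{V_{i_{l+1}}-V_{i_l}}{v_z(t)}=\begin{cases}-e^{-Lt},& l\text{ odd},\\ e^{Lt},& l\text{ even},\end{cases}
\qquad L=\frac n\beta\log\frac1\kappa .
\]
Otherwise we set $v_z=0$. Given the references, let $P_\varepsilon$ be the law of $(B,\varepsilon v_B(\xi))$. Here $B=g(\zeta)$, and $\zeta$ and $\xi$ are independent and uniform on $\mathbb S^5$ and $[0,1]$.

The calibration scores with $B=z$ form \emph{cluster} $z$, of size $N_z$. When $\varepsilon=0$, the optimal matchings send each reference $i$ to a cluster $b(i)$. The map $b$ minimizes $\sum_iw_i\|\vartheta_i-b(i)\|^2$ subject to the cluster sizes. It is almost surely unique, and it does not depend on the $\xi_j$.

\paragraph{Step 2: most references go to their own cluster.}
For a law of bounded support in $\R^5$, the empirical measure has expected squared $2$-Wasserstein error $O(n^{-2/5})$ (Fournier and Guillin, 2015, Theorem 1). The uniform law on $\mathbb S^5$ is a Lipschitz image of such a law. So the $\vartheta_i$ can be matched to the $\zeta_j$, independently of the $w_i$, at distances $D_i$ with
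\[
\EE\sum_iD_i^2\le Cn^{3/5}=Cnh^2M^{-2/5}.
\]
If $\vartheta_i$ is matched to $\zeta_j$, then $\|\vartheta_i-g(\zeta_j)\|\le\|\vartheta_i-g(\vartheta_i)\|+2D_i$. Let $e_i=\|\vartheta_i-b(i)\|^2-\|\vartheta_i-g(\vartheta_i)\|^2\ge0$. The optimality of $b$ gives
\begin{equation}\label{eq:excess}
\EE\sum_iw_ie_i\le\sqrt6\;\EE\sum_i(4hD_i+4D_i^2)\le Cnh^2M^{-1/5}.
\end{equation}

Call $i$ \emph{displaced} if $b(i)\ne g(\vartheta_i)$, and let $\tau\le1$. Suppose that $i$ is displaced and $e_i\le\tau h^2$. Then $z=g(\vartheta_i)$ and $z'=b(i)$ satisfy $h\le\|z-z'\|\le3h$, and $e_i=2\ip{\vartheta_i}{z-z'}$. So $\vartheta_i$ lies within $h$ of $z$ and within $\tau h/2$ of $(z-z')^\perp$. There are at most $Ch^{-5}$ such pairs $(z,z')$, and each describes a set of measure at most $C\tau h^5$. By \eqref{eq:excess} and Markov's inequality,
\begin{equation}\label{eq:disp}
\EE\,\#\{i\text{ displaced}\}\le n\big(C\tau+\omega(\tau)+CM^{-1/5}\tau^{-2}\big).
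\end{equation}
We take $\tau=M^{-1/15}$. Likewise, $i\notin H_{b(i)}$ forces $e_i\ge(K^2-1)h^2$, so
\[
\EE\,\#\{i:i\notin H_{b(i)}\}\le n\big(\omega(1/K)+C/K\big).
\]

\paragraph{Step 3: most outer references are useful.}
Call $z$ \emph{good} if $|H_z|\le d-6$, $b^{-1}(z)\subset H_z$ and $N_z+1\le(1+\beta)np_z$. We have $\EE|H_z|\le CK^5M$. Markov's inequality, the last display and Chebyshev's inequality show, for large $M$, that the expected number of bad $z$ is at most $Cn\sigma/M$, where
\[
\sigma=\frac{K^5M}{d-6}+M\Big(\omega(1/K)+\frac1K\Big)+\frac1{\beta^2M}.
\]
Since $\sum_z\EE|G_z|^2\le CnM$, the Cauchy--Schwarz inequality gives $\EE\sum_{z\text{ bad}}|G_z|\le Cn\sqrt\sigma$.

Let $X_z$ be the number of outer members of $G_z$ minus the number of inner ones. At most $(X_z+1)_+$ outer members are not flanked. As $\alpha\ge1/2$, we have $\EE X_z\le0$, and also $\operatorname{Var}X_z\le np_z$. So the expected number of outer references that are not flanked is at most $\sum_z(1+\sqrt{np_z})\le Cn/\sqrt M$.

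Call an outer reference $i$ \emph{useful} if $g(\vartheta_i)$ is good, $i$ is flanked, and neither $i$ nor its two neighbors in the list are displaced. A displaced reference spoils at most two outer ones. By \eqref{eq:disp} and the last two bounds, we can choose $M$, $K$ and $d_0$ so that
\begin{equation}\label{eq:useful}
\EE\,\#\{\text{useful references}\}\ge|A_\alpha|-\beta n .
\end{equation}

\paragraph{Step 4: reduction to one cluster.}
Fix all the random variables and let $\varepsilon\to0$. By strict complementarity at $\varepsilon=0$, there are $\psi^0$ and $c_0>0$ such that the slack of $\psi^0$ at $(i,j)$ is $0$ if $b(i)=B_j$ and at least $c_0$ otherwise.

The \emph{local problem} of a nonempty cluster $z$ matches the vectors $V_i$ with $b(i)=z$ to the points $v_z(\xi_j)$ with $B_j=z$. Let $\varphi\in\R^n$ consist of one normalized optimal potential for each local problem. For small $\varepsilon$, uniformly in $\varphi$, the potential $\psi^0+\varepsilon\varphi$ is tight on the union of the local optimal matchings. It is therefore optimal. Its slacks are $\varepsilon$ times the local slacks within a cluster, and at least $c_0/2$ across clusters.

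Now let $\psi\in\Psi_\kappa$. It is tight on the same matching. So $(\psi-\psi^0)/\varepsilon$ restricts, up to a constant, to an optimal potential of each local problem, with slacks $\Delta_{ij}(\psi)/\varepsilon$. By the previous paragraph, these local potentials are $\kappa$-interior, and $\Delta_{ij}(\psi)\ge\kappa c_0/2$ across clusters. Slacks are $2$-Lipschitz in the score. Hence, for small $\varepsilon$, the rank of a test score in a nonempty cluster is its rank under a $\kappa$-interior local potential.

\paragraph{Step 5: a useful reference receives two gaps.}
Consider a good cluster. Number its references $1,\dots,N$ in list order, and write $\xi_{(1)}<\dots<\xi_{(N)}$ for its parameters. The functions $F_u(t)=\ip{V_{u+1}-V_u}{v_z(t)}$ are continuous and strictly increasing. Suppose that
\begin{equation}\label{eq:box}
\varphi_{u+1}-\varphi_u=F_u(t_u)\quad\text{with }t_u\in[\xi_{(u)},\xi_{(u+1)}],\qquad 1\le u<N.
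\end{equation}
Then reference $u+1$ beats reference $u$ at $v_z(t)$ exactly when $t>t_u$. So $\varphi$ is tight on the ordered matching, which is therefore optimal, and $v_z(t)$ has rank $\{u\}$ for $t_{u-1}<t<t_u$. Conversely, tightness on that matching implies \eqref{eq:box}. Thus \eqref{eq:box} describes all optimal local potentials.

The numbers $F_u(t_u)-F_u(\xi_{(u)})$ and $F_u(\xi_{(u+1)})-F_u(t_u)$ are slacks. For a $\kappa$-interior potential, each is at least $\kappa\big(F_u(\xi_{(u+1)})-F_u(\xi_{(u)})\big)$. If the reference in position $r$ is useful, then $F_{r-1}(t)=-e^{-Lt}$ and $F_r(t)=e^{Lt}$. It follows that $e^{Lt_r}\ge\kappa e^{L\xi_{(r+1)}}$ and $e^{-Lt_{r-1}}\ge\kappa e^{-L\xi_{(r-1)}}$. This reference is therefore the only rank of $v_z(t)$ whenever
\[
\xi_{(r-1)}+\beta/n<t<\xi_{(r+1)}-\beta/n .
\]
Given the references and $B_1,\dots,B_n$, the test score falls in this part of cluster $z$ with probability at least
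\[
p_z\Big(\frac2{N_z+1}-\frac{2\beta}n\Big)\ge\frac2{(1+\beta)n}-\frac{2\beta}n .
\]

Let $\Gamma=\liminf_{\varepsilon\to0}P_\varepsilon^{\otimes(n+1)}(E_{A_\alpha})$, taken along a sequence. It is a function of the references. Fatou's lemma and \eqref{eq:useful} give $\EE\Gamma\ge2(1-\alpha)-C\beta$, while Theorem~\ref{thm:upper} gives $\Gamma\le2(1-\alpha)$. If $\beta$ is a small enough multiple of $\eta^2$, Markov's inequality yields $\Gamma>2(1-\alpha)-\eta$ with probability at least $1-\eta$. On that event, fix a small $\varepsilon$ and apply Lemma~\ref{lem:cont}(iii). \qed

\subsection{Proof of Theorem~\ref{thm:plane} (the plane)}

Write $U_i=(x_i,y_i)$. Almost surely the $x_i$ are distinct, and so are the $y_i$. Let $M$ be large, depending on $Q$ and $\eta$. Put $J=n/M$ and $W=\lceil QM^2\rceil$. The score is $(Z,\varepsilon T)$, where
\[
Z=\lceil J\xi+\omega\rceil,\qquad T=\operatorname{sign}(\zeta)\big(1-(1-|\zeta|)^L\big),
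\]
and $\xi$, $\zeta$ are independent and uniform on $[0,1]$ and $[-1,1]$. Note that $T$ increases with $\zeta$. The offset $\omega$ is shared by all scores. We draw it uniformly on $[0,1]$ for now and fix it at the end.

\paragraph{Step 1: the optimal plan.}
Lay the references along $[0,n]$ by increasing $x_i$, each occupying length $q$. Lay the calibration scores along $[0,n]$ by increasing $\xi_j$, each occupying length $1$. The scores with a common $Z$ form a \emph{cluster}, which occupies an interval. Let each reference give each cluster the length of their overlap. Within a cluster, distribute these masses monotonically in $(y,T)$.

The objective is $\sum\gamma_{ij}x_iZ_j+\varepsilon\sum\gamma_{ij}y_iT_j$. The first sum is maximal exactly when the masses given to the clusters are the monotone ones just described. Among such plans, ours maximizes the second sum. A polytope has finitely many vertices, so our plan is optimal for all small $\varepsilon$. The same argument applies when the references have unequal masses.

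\paragraph{Step 2: the top reference of a cluster receives $c$ gaps.}
Say that $i$ \emph{caps} a cluster if its interval lies inside that of the cluster, and $y_i$ is the largest ordinate among the references overlapping the cluster. Let $F_i$ be the event that
\begin{itemize}
\item the test score falls in a cluster capped by $i$,
\item $\zeta_{\rm test}>0$, and
\item at most $c-1$ calibration scores of that cluster have $\zeta>\zeta_{\rm test}$.
\end{itemize}
We show that, almost surely on $F_i$, the configuration lies in $E_i$ for all large $L$ and then all small $\varepsilon$.

Let $S_j$ be the calibration score of the cluster with the largest $T$. Our plan has $\gamma_{ij}>0$, so $\Delta_{ij}=0$ on $\Psi$. Define
\[
s'=S_j+\tfrac2\kappa(\St-S_j)=(Z_j,\varepsilon T').
\]
If $T_{\rm test}>T_j$, then $T'>T_j$. Otherwise $1-T'\le(2/\kappa)(1-\zeta_{\rm test})^L$. For large $L$, this is smaller than $1-T$ for every calibration score with $\zeta<\zeta_{\rm test}$. In both cases, at most $c-1$ calibration scores of the cluster have $T\ge T'$.

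Add $s'$ to the sample and raise the mass of $i$ to $q+1$. In the plan of Step 1 for this enlarged problem, the intervals of $i$ and of the cluster both grow by $1$. So $i$ gives mass $q+1\ge c$ to the top of the cluster, and $s'$ is served entirely by $i$. Deleting that entry leaves a plan for the original problem. A normalized optimal potential $\psi'$ of the enlarged problem is tight on it. Hence $\psi'\in\Psi$ and $\Delta_i(s';\psi')=0$.

For $l\ne i$, $\psi\in\Psi$ and any $s$,
\[
\Delta_l(s;\psi)-\Delta_i(s;\psi)=\Delta_{lj}(\psi)-\ip{U_l-U_i}{s-S_j}.
\]
Let $a_l=\ip{U_l-U_i}{\St-S_j}=\varepsilon(y_l-y_i)(T_{\rm test}-T_j)$, which is nonzero. At $(s',\psi')$, the identity gives $\bar\Delta_{lj}\ge2a_l/\kappa$. So every $\psi\in\Psi_\kappa$ has $\Delta_{lj}(\psi)\ge\max\{0,2a_l\}>a_l$. At $(\St,\psi)$, the identity then gives $R_\psi(\St)=\{i\}$.

\paragraph{Step 3: the probability of $F_i$.}
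Call $i$ a \emph{peak} if, in the order of abscissas, it has at least $W$ references on each side, and the nearest $W$ on each side have smaller ordinates. Define a \emph{trough} in the same way with larger ordinates.

Condition on the references, and let $i$ be a peak with interval $[t,t+q]$. Since $Wq\ge M^2$, this interval lies in $[M^2,n-M^2]$. Put $r=\lfloor t\rfloor+1$ and $\ell=\lceil\sqrt M\rceil\ge Q+1$. Let $N$ be the size of the cluster containing the order statistic $\xi_{(r)}$. Let $G$ be the event that this cluster also contains $\xi_{(r+\ell)}$, that $1/J\le\xi_{(r)}\le1-1/J$, and that $N\le M^2$.

Two values of $\xi$ at distance $u$ share a cluster with probability $(1-Ju)_+$ over $\omega$. Also, $|\xi_{(r\pm h)}-\xi_{(r)}|$ has the law of $\xi_{(h)}$. Hence
\[
\EE N\le1+2\sum_{h=1}^n\EE(1-J\xi_{(h)})_+=1+\frac nJ=M+1 .
\]
The first condition of $G$ fails with probability at most $J\ell/(n+1)\le\ell/M$. The second fails only if at least $M^2$ of the $\xi_j$ lie in one of two intervals of length $1/J$. By Markov's inequality,
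\[
\PP(G^c)\le\frac\ell M+\frac2M+\frac{M+1}{M^2}.
\]

On $G$, the cluster contains $[t,t+q]$ and has length at most $Wq$, so $i$ caps it. The test score falls in it with probability $1/J$. By exchangeability of the $\zeta$'s, the other two conditions of $F_i$ then have probability
\[
\frac{\EE\big[\min\{c,\mathrm{Bin}(N+1,\frac12)\}\mid N\big]}{N+1}\ \ge\ \frac{c\;\PP(\mathrm{Bin}(\ell,\frac12)\ge c)}{N+1}.
\]
The Cauchy--Schwarz inequality gives $\EE[\mathbf 1_G/(N+1)]\ge\PP(G)^2/(M+2)$. As $c\le Q+1$, a large enough $M$ ensures
\begin{equation}\label{eq:peak}
\PP(F_i\mid U_1,\dots,U_m)\ge(1-\eta/4)\,c/n .
\end{equation}
Reflecting the second coordinate gives an event with the same properties for each trough.

\paragraph{Step 4: most outer references are peaks or troughs.}
Let $\tau\in(0,1/4)$ and $\delta=1-\alpha\le\tau/4$. Fix an outer reference and condition on its value $(x,y)$. With probability $1-O(\sqrt\tau)$ we have $|x|\le1-\tau$. Assume this, and by symmetry assume $y>0$.

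Consider the window $[x-H/m,x+H/m]$, where $H$ is a constant and $m\ge H/\delta$. On this window, the abscissa of any other reference of norm $\varrho\ge1-\tau/2$ has density
\[
x'\longmapsto\frac1{\pi\sqrt{\varrho^2-x'^2}}\in\Big[\frac1\pi,\frac1{\sqrt\tau}\Big].
\]
So, for large $m$, the number of other references in each half of the window is a sum of independent Bernoulli variables with mean at least $\tau H/8$. By Chebyshev's inequality, we can choose $H=H(\tau,W)\ge1$ so that both numbers are at least $W$ with probability at least $1-\tau$.

A reference in the window with ordinate at least $y$ has norm at least $\alpha-H/m\ge1-2\delta$. At most $3\delta m$ references have such a norm. The probability that one of them, other than the fixed one, falls in the window is at most $6\delta H/\sqrt\tau$. This is at most $\tau$ for small $\delta$, which defines $\alpha_0$. Thus each outer reference is a peak or a trough with probability $1-O(\sqrt\tau)$. We choose $\tau$ so that this is at least $1-\eta/4$.

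\paragraph{Step 5: conclusion.}
By Step 2, the events attached to different references are disjoint up to null sets. Fatou's lemma, \eqref{eq:peak} and Step 4 give
\[
\liminf_{L\to\infty}\ \liminf_{\varepsilon\to0}\ \PP(E_{A_\alpha})\ge(1-\eta/2)\frac{c\lfloor\delta m\rfloor}n>(1-\eta)\Lambda_{m,n}\,\delta
\]
for large $n$. Fix $L$ and $\varepsilon$, and then a value of $\omega$, for which $\PP(E_{A_\alpha})$ exceeds the right-hand side. The scores are now i.i.d.\ and independent of the references. Lemma~\ref{lem:cont}(iii) completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:plus} (conditional coverage)}

Define $\alpha'>\alpha$ by $1-\alpha'=(1-\eta/4)(1-\alpha)$, and choose $\pi$ with $(1-\pi)\alpha'>\alpha$. For large $k$, let $P_k$ be given by Theorem~\ref{thm:plane} with $m=n=k$, $\kappa=1/k$, level $\alpha'$ and accuracy $\eta/4$.

With probability tending to one, each of the two intervals contains at least $k$ inputs of $\mathcal D_1$. The neighbors of any input then lie in its own interval. Given the inputs, their scores are i.i.d.\ from the corresponding law.

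Consider the Gaussian interval. The continuous map $F(s)=(1-e^{-\|s\|^2/2})s/\|s\|$ is the gradient of a convex function and sends $\mathcal N(0,I_2)$ to the limiting law of the spherical references. Both empirical measures converge weakly in probability. Along any subsequence on which they converge almost surely, the normalized optimal plans converge to the unique optimal coupling, which is carried by the graph of $F$ (Villani, 2009, Theorem 5.20). Every $(F(s'),s')$ is then a limit of matched pairs. By monotonicity of the rank map, any limit point $u$ of the references assigned to $s$ satisfies
\[
\ip{u-F(s')}{s-s'}\ge0\qquad\text{for all }s'.
\]
Taking $s'=s+t(u-F(s))$ and $t\downarrow0$ gives $u=F(s)$. Hence the rank of a fresh Gaussian score $S$ differs from $F(S)$ by $o_{\PP}(1)$.

Since $\|F(S)\|$ is uniform on $[0,1]$, the fraction of $\mathcal D_2$ with input in $[0,1]$ and rank of norm at most $\alpha'$ tends in probability to $(1-\pi)\alpha'>\alpha$. So $\PP(\rho\le\alpha')\to1$. When $\rho\le\alpha'$, a test score whose rank lies in $A_{\alpha'}$ is rejected. By Theorem~\ref{thm:plane} and $\Lambda_{k,k}\to2$, the lower limit in the statement is at least $2(1-\eta/4)^2(1-\alpha)\ge(2-\eta)(1-\alpha)$. \qed

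\section{Related works}

\textit{Transport-based conformal prediction.}
Thurin et al.\ (2025) and Klein et al.\ (2025) obtain validity from held-out data. The closest result to Theorem~\ref{thm:upper} is that of Ndiaye (2025), which is its case $m=n+1$ (Remark~\ref{rem:nd}). Zhang et al.\ (2026) combine that construction with a learned metric. These works design valid procedures, whereas we compute the worst case of the uncorrected one. Ford (2026) bounds the non-uniqueness of Kantorovich potentials under assumptions on the support, which we do not impose.

\textit{Bounds of the same form.}
Miscoverage can also double for the jackknife+ (Barber et al., 2021), where the proof is a tournament argument. The per-reference bound $(q+1)/(n+1)$ for integer $q$ has the form of the upper predictive probabilities of Dempster (1966). Hsu et al.\ (2016) show that minimal Walrasian prices leave each good over-demanded by at most one for generic valuations. That is an in-sample relative of the count in Theorem~\ref{thm:upper}, for one extreme potential.

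\textit{Techniques.}
Rotating a line until two counts balance is standard for red and blue point sets (Kaneko and Kano, 2003). Separating scales to make transport lexicographic is a discrete form of the limit studied by Carlier et al.\ (2010). The limit of entropic potentials was identified by Cominetti and San Mart\'in (1994). The cycle property used in Lemma~\ref{lem:int} is a form of the max-balancing of Schneider and Schneider (1991).

\end{document}
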